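# On the Independencies Hidden from the Ground Graph of a Positive Probabilistic Logic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rückschloß and Weitkämper showed that d-separation finds all conditional independencies between two atoms of a positive probabilistic logic program with proper probabilities, provided that its ground graph is singly connected. Meek's theorem on Bayesian networks suggests that the condition on the graph could be exchanged for a generic choice of probabilities.

We show that it cannot, even if every possible world has positive probability. We fix one positive program structure with two probabilistic clauses. First, we give a database with 31 atoms on which two d-connected atoms are conditionally independent for all clause probabilities in $(0,1)$. We then prove that, under conditioning, this structure simulates arbitrary Boolean formulas, including negation, up to independent noise on the outputs. Finally, we consider the pairwise independence statements on $m$ designated atoms, conditioned on a subset of $n$ further atoms and on a fixed background set. We construct a single ground graph on which every assignment of truth values to these statements is realized by some database, again for all clause probabilities at once.

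## 1 Introduction

In a lifted probabilistic logic program, all ground instances of a clause share one probability. This is how a few numbers can describe distributions over arbitrarily large domains. It also means that a grounding ranges over only a very thin family of the Bayesian networks on its ground graph.

Rückschloß and Weitkämper [12] derive conditional independencies from the clause structure of a ProbLog program by applying d-separation to the ground graph. They prove this oracle complete for positive programs with singly connected ground graphs. Pointing to Meek's theorem [9], they expect completeness for most structures and parameters, and they ask for larger complete fragments. The question matters for causal reasoning: the verification method of Wurm, Rückschloß and Weitkämper [16] assumes exactly this completeness, under its usual name of faithfulness.

The following structure limits how far their theorem can be extended.

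**Example 1.** Consider the members of a community, each of whom may adopt an opinion $p$. Anybody may adopt it spontaneously. Further, a database entry $e(X,X_1,X_2)$ records that $X_1$ and $X_2$ may together convince $X$:

$$\_ :: p(X). \tag{RC1}$$

$$\_ :: p(X) \leftarrow p(X_1),\ p(X_2),\ e(X,X_1,X_2). \tag{RC2}$$

We require that influence never runs in a cycle. This is essentially the benchmark program of [12], with two causes in its second clause instead of one. It contains no negation, and every cause makes its effect more likely. If both probabilities lie in $(0,1)$, no atom is determined by the others.

We prove that d-separation is incomplete for this structure under every choice of parameters in $(0,1)$ (Theorem 3). Moreover, there are arbitrarily large families of independence queries about which the ground graph says nothing at all: every combination of answers occurs on the same graph (Theorem 5).

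Both results come from one algebraic identity, by which explaining away cancels a positive influence exactly, whatever the parameters are. It turns conditioning into an exact negation gate (Theorem 4).

## 2 On the Independencies Visible in a Ground Graph

We recall what we need from [12]. A **program structure** consists of probabilistic clauses with unspecified probabilities, a stratified logical part and integrity constraints. The random literals in the body of a clause are its **causes**. The structure is **positive** if no cause is negated. A **choice of parameters** assigns a probability to each probabilistic clause. Throughout, parameters lie in $(0,1)$ and databases are finite.

Given an external database, we keep the ground clauses whose logical conditions hold. Each receives an independent Boolean **error term**, which is true with the probability of its clause. A random ground atom, or simply an **atom**, is true if some ground clause with that head has a true error term and true causes. The **ground graph** has an edge from each cause of a ground clause to its head. We assume that it is acyclic, and we write $\pi$ for the induced distribution.

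We write $A\perp B\mid\mathbf Z$ if the atoms $A$ and $B$ are independent given *every* valuation of the set $\mathbf Z$. A path is **d-connecting** given $\mathbf Z$ if its non-colliders lie outside $\mathbf Z$ and each of its colliders lies in $\mathbf Z$ or has a descendant there. Two atoms are **d-separated** by $\mathbf Z$ if no such path joins them.

**Theorem 1** (Verma and Pearl [13]; see [12] for programs). *If $\mathbf Z$ d-separates $A$ and $B$ in the ground graph, then $A\perp B\mid\mathbf Z$.*

The distribution is **faithful** if the converse always holds.

**Theorem 2** (Rückschloß and Weitkämper [12]). *If the structure is positive, the ground graph is singly connected and every atom has a probability in $(0,1)$, then $\pi$ is faithful.*

Becker, Geiger and Meek [1] proved an analogous result for strictly positive binary distributions on undirected trees. On an arbitrary directed acyclic graph, almost all conditional probability tables are faithful [9]. Boeken, Forré and Mooij [2] extend this to conditional exponential families under regularity conditions, provided that the family has at least one faithful member. Neither result says whether the thin family of a lifted program has such a member.

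Lee and Honavar [8] exhibit a different gap in relational models, between a lifted graph and d-separation in the ground graphs. The gap studied here lies between a ground graph and its distribution.

Determinism is a well-known source of additional independencies [6], and it gives cheap counterexamples.

**Example 2.** Take the clauses $\_::A$ and $\_::Z\leftarrow A$ and $\_::B\leftarrow A,Z$. If $Z$ is true, so is $A$. If $Z$ is false, so is $B$. Hence $A\perp B\mid Z$ for all parameters.

We want to exclude such cases. Call a grounding **leaky** if every atom is the head of a ground clause without causes. In a leaky grounding, every valuation of the atoms has positive probability.

## 3 A Formalism for Programming with Two Clauses

From now on, $\mathbf P$ denotes the structure with random part (RC1) and (RC2), together with the following logical part and constraint, which enforce acyclicity:

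$$
\begin{aligned}
&dep(X_1,X)\leftarrow e(X,X_1,X_2). && dep(X_2,X)\leftarrow e(X,X_1,X_2).\\
&dep(X,Z)\leftarrow dep(X,Y),\ dep(Y,Z). && \bot\leftarrow dep(X,X).
\end{aligned}
$$

This structure is positive, and all its groundings are leaky. Let $a$ and $b$ be the probabilities of (RC1) and (RC2), and put

$$\alpha:=1-a,\qquad \beta:=1-b,\qquad z:=\alpha b .$$

We identify a domain element $A$ with the atom $p(A)$ and truth values with $0$ and $1$. An entry $e(A,B,C)$ is written as a **rule** $A\Leftarrow B,C$. The entry $e(A,B,B)$ is written $A\Leftarrow B$. A database is then just an acyclic set of rules on a finite set of atoms. If exactly $k$ rules for $A$ have a true body, then $A$ is false with probability $\alpha\beta^k$.

Our databases contain **input atoms** $R,Y_1,\dots,Y_n$, which head no rule. The atom $R$ will be observed and serves as the constant true. In a rule body, the symbol $1$ stands for $R$, and the symbol $0$ means that the rule is omitted.

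**Definition 1** (Module). A **module** consists of a set of own atoms and an acyclic set of rules for them, whose bodies may also use input atoms. Some own atoms are designated as **monitors**, and one as the **output**. The **response** of the module to a valuation $y$ is the probability that the output is true, given that $Y=y$, that $R=1$ and that all its monitors are true.

All our constructions are built from the following module.

**Definition 2** (Comparator). Let $U,V\in\{0,1,Y_1,\dots,Y_n\}$. Take twelve atoms $C_1,C_2,H,H_1,E,F,G_0,G_1,G_2,G,J,M$ with the rules

$$C_2\Leftarrow C_1.\qquad H\Leftarrow R.\qquad H_1\Leftarrow H,C_2.\qquad E\Leftarrow H_1,V. \tag{1}$$

$$F\Leftarrow R.\qquad G_1\Leftarrow G_0,U.\qquad G_2\Leftarrow G_1,F.\qquad G\Leftarrow G_2. \tag{2}$$

$$M\Leftarrow H.\qquad M\Leftarrow J,G. \tag{3}$$

Add a primed copy of these twelve atoms and ten rules, with the same $R$, $U$ and $V$. Finally, add one atom $O$ and the single rule

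$$J\Leftarrow O,M'. \tag{4}$$

The resulting module on 25 atoms, with monitors $E,E',M$ and output $O$, is the **comparator** $\mathrm{Cmp}(U,V)$.

Lemma 3 in the appendix shows that the response of $\mathrm{Cmp}(U,V)$ is a strictly increasing function of the difference $U-V$ alone. In particular, $\mathrm{Cmp}(1,Y_i)$ responds to $\neg Y_i$ exactly as $\mathrm{Cmp}(Y_i,0)$ responds to $Y_i$.

A response describes only the case in which all monitors are true, whereas conditional independence concerns all their valuations. We dispose of the other valuations by a context-specific independence in the sense of Boutilier et al. [3].

**Definition 3** (Guard). Let $O$ be an atom and $\mathbf W=\{W_1,\dots,W_\ell\}$ a set of other atoms. To **guard** $O$ by $\mathbf W$, put $T_0:=O$ and add new atoms $T_1,\dots,T_\ell$ with the rules $T_k\Leftarrow T_{k-1},W_k$. We call $T_\ell$ the **guarded copy** of $O$.

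## 4 Conditional Independencies Beyond d-Separation

All results of this section are proved in the appendix. The first shows that Meek's theorem does not carry over to positive programs with full support.

**Theorem 3** (A Hidden Independence). *Consider the database on 31 atoms that consists of input atoms $R$ and $Y$, the comparator $\mathrm{Cmp}(Y,Y)$, and a guard of its output by $\mathbf W=\{R,E,E',M\}$. Let $X$ be the guarded copy. Then $X$ and $Y$ are d-connected given $\mathbf W$, but $X\perp Y\mid\mathbf W$ for all $a,b\in(0,1)$.*

Next, we combine comparators. A **formula of depth $d$** is a complete binary tree of height $d$ whose leaves are labelled by variables or the constant $1$, and whose inner vertices are labelled AND or NAND. Every Boolean function has such a formula of every sufficiently large depth.

**Theorem 4** (Simulation). *Let $m,n,d\ge1$, and let $\varphi_1,\dots,\varphi_m$ be formulas of depth $d$ in the variables $y_1,\dots,y_n$. There is a database for $\mathbf P$ with $O(m^2n16^d)$ atoms, computable in time polynomial in this bound, with distinct atoms $Y_1,\dots,Y_n,X_1,\dots,X_m$ and a set $\mathbf W$ of further atoms, such that the following holds. For all $a,b\in(0,1)$ there are $r\in(0,1)$ and $0<q_0<q_1<1$ such that:*

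*i) Given that all atoms of $\mathbf W$ are true, the $Y_i$ are mutually independent, each with probability $r$. Given in addition $Y=y$, the $X_j$ are mutually independent, and $X_j$ has probability $q_{\varphi_j(y)}$.*

*ii) Given any other valuation of $\mathbf W$, all the $Y_i$ and $X_j$ are mutually independent.*

*Moreover:*

*iii) The ground graph has in-degree at most 16. The graph and its designated atoms do not depend on which inner vertices are labelled AND and which NAND.*

Part i) is exact: the atom $X_j$ depends on $y$ only through $\varphi_j(y)$. This gives our main result. Write $[n]:=\{1,\dots,n\}$, and let $\mathcal Q_{m,n}$ be the set of all triples $(i,j,K)$ with $1\le i<j\le m$ and $K\subseteq[n]$.

**Theorem 5** (Every Pattern on One Graph). *For all $m\ge2$ and $n\ge1$ there is a directed acyclic graph $\Gamma$ of in-degree at most 16 and size polynomial in $|\mathcal Q_{m,n}|$, with distinct nodes $X_1,\dots,X_m,Z_1,\dots,Z_n$ and a set $\mathbf B$ of further nodes, that has the following property. For every $\mathcal I\subseteq\mathcal Q_{m,n}$ there is a database for $\mathbf P$ with ground graph $\Gamma$ such that, for all $a,b\in(0,1)$ and all $(i,j,K)\in\mathcal Q_{m,n}$,*

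$$X_i\perp X_j\ \big|\ \{Z_k:k\in K\}\cup\mathbf B\quad\Longleftrightarrow\quad(i,j,K)\in\mathcal I .$$

Thus one program and one ground graph carry at least $2^{\binom m2 2^n}$ different independence models. No criterion that reads only the program and the ground graph can be correct and complete. Even an oracle that is also told the answers to all but one of these queries cannot infer the last one.

An oracle that reads the whole database meets a computational obstacle instead.

**Corollary 1.** *Given a database for $\mathbf P$ and a statement $A\perp B\mid\mathbf Z$, it is coNP-hard to decide whether the statement holds for all parameters. The same is true for each fixed choice of $a,b\in(0,1)$.*

These hidden independencies involve observations, and they concern non-adjacent atoms. Both features are necessary for an independence that holds under all parameters. Part ii) below is the adjacency-faithfulness of Ramsey, Spirtes and Zhang [11].

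**Proposition 1.** *Fix any positive acyclic program structure.*

*i) In every leaky grounding and for all parameters, two atoms are marginally independent if and only if the empty set d-separates them.*

*ii) For Lebesgue-almost all parameters, the following holds in all leaky groundings simultaneously: adjacent atoms are dependent given every set of other atoms.*

## 5 Evaluation of the Example

The cancellation in Theorem 3 can be followed by hand. Take $a=b=1/2$, as in the benchmark of [12], and condition on $R=1$ and $Y=y$. Let $h_y$ be the probability of $H$ given $E$, and let $g_y$ be the probability of $G$.

| | $h_y$ | $1-bh_y$ | $g_y$ | $(1-bh_y)\,g_y$ |
|---|---|---|---|---|
| $y=0$ | $3/4$ | $5/8$ | $83/128$ | $415/1024$ |
| $y=1$ | $51/67$ | $83/134$ | $335/512$ | $415/1024$ |

Observing $M$ is evidence for $O$. Switching $Y$ on makes $G$ more likely, which strengthens this evidence. It also makes the competing cause $H$ more likely, which weakens it by explaining away [10]. The last column shows that the two effects balance. The primed copy compensates for the remaining change in the base rate of $M$. Given all monitors, $O$ has probability $16799/33183$ for both values of $y$.

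The independence depends on parameter sharing. It disappears if we change the probability of the single ground fact for $M'$, as we verify after the proof of Theorem 3.

## 6 Conclusion

Single connectedness cannot be removed from the completeness theorem of [12] in exchange for full support and generic parameters. One positive structure with two probabilistic clauses simulates negation under conditioning, and it realizes every pattern of the independence statements in Theorem 5 on a single ground graph. For positive leaky groundings, the graph still determines the marginal independencies between atoms, and its adjacencies remain generically recoverable.

Three questions remain open. Our structure is recursive at the level of predicates, and we do not know whether non-recursive positive structures are generically faithful on leaky groundings. We do not know whether fewer than four observed atoms suffice in Theorem 3. Finally, constraint-based discovery would benefit from a version of Proposition 1 ii) for orientation-faithfulness [11].

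## References

[1] A. Becker, D. Geiger, C. Meek (2000): Perfect tree-like Markovian distributions. UAI.

[2] P. Boeken, P. Forré, J. M. Mooij (2024): Are Bayesian networks typically faithful? arXiv:2410.16004.

[3] C. Boutilier, N. Friedman, M. Goldszmidt, D. Koller (1996): Context-specific independence in Bayesian networks. UAI.

[4] J.-Y. Cai, M. Fürer, N. Immerman (1992): An optimal lower bound on the number of variables for graph identification. Combinatorica 12.

[5] S. A. Cook (1971): The complexity of theorem-proving procedures. STOC.

[6] D. Geiger, T. Verma, J. Pearl (1990): Identifying independence in Bayesian networks. Networks 20.

[7] T. E. Harris (1960): A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 56.

[8] S. Lee, V. Honavar (2015): Lifted representation of relational causal models revisited: implications for reasoning and structure learning. arXiv:1508.02103.

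[9] C. Meek (1995): Strong completeness and faithfulness in Bayesian networks. UAI.

[10] J. Pearl (1988): Probabilistic Reasoning in Intelligent Systems. Morgan Kaufmann.

[11] J. Ramsey, P. Spirtes, J. Zhang (2006): Adjacency-faithfulness and conservative causal inference. UAI.

[12] K. Rückschloß, F. Weitkämper (2023): On the independencies hidden in the structure of a probabilistic logic program. ICLP; arXiv:2308.15865.

[13] T. Verma, J. Pearl (1988): Causal networks: semantics and expressiveness. UAI.

[14] J. von Neumann (1951): Various techniques used in connection with random digits. NBS Applied Mathematics Series 12.

[15] J. von Neumann (1956): Probabilistic logics and the synthesis of reliable organisms from unreliable components. In: Automata Studies.

[16] Z. Wurm, K. Rückschloß, F. Weitkämper (2026): From probability to causality in probabilistic logic programming. arXiv:2608.07230.

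## Appendix

Modules with disjoint sets of own atoms use disjoint sets of error terms. They are therefore independent given the input atoms, and they stay independent if we also condition on values of their monitors. We use this observation throughout.

**Lemma 1.** *Let $D$ be an atom, and let $\mathcal A$ be an event of positive probability determined by error terms other than those of $D$. Suppose that, given $\mathcal A$, the bodies of the rules for $D$ hold independently with probabilities $t_1,\dots,t_k$. Then*

$$\pi(D=0\mid\mathcal A)=\alpha\prod_{i=1}^k(1-bt_i).$$

*In particular, $\pi(D=1\mid\mathcal A)=a+zt_1$ if $k=1$.*

*Proof.* The atom $D$ is false exactly if its fact fails and no rule has both a true body and a true error term. These $k+1$ events are independent given $\mathcal A$. ∎

In the next two lemmas, all probabilities are conditioned on the input atoms, with $R=1$. We write $u$ and $v$ for the values of $U$ and $V$.

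**Lemma 2** (Balance). *In $\mathrm{Cmp}(U,V)$, put $h_v:=\pi(H=1\mid E=1)$ and $g_u:=\pi(G=1)$. Then $h_0<h_1$, $g_0<g_1$ and*

$$(1-bh_0)\,g_0=(1-bh_1)\,g_1=:\kappa>0 .$$

*Proof.* Put $c:=a+z=1-\alpha\beta$ and $w:=cz^2$. Then

$$1-bc=\beta+\alpha\beta b=\beta(1+z). \tag{5}$$

We apply Lemma 1 along the rules (1). The atom $H$ has probability $c$, and $C_2$ independently has probability $a(1+z)$. Hence $\pi(H_1=1\mid H)=a+az(1+z)H$, and

$$\pi(E=1\mid H)=a+zv\big(a+az(1+z)H\big)=a(1+zv)(1+z^2vH).$$

The last equality is checked separately for $v=0$ and $v=1$. Bayes' rule gives

$$h_v=\frac{c+wv}{1+wv},$$

so $h_0<h_1$. By (5),

$$1-bh_v=\frac{1-bc+\beta wv}{1+wv}=\beta\,\frac{1+z+wv}{1+wv}.$$

Along the rules (2), the atoms $F$, $G_1$ and $G_2$ have probabilities $c$, $a(1+zu)$ and $a+acz(1+zu)$. Therefore

$$g_u=a(1+z+w+zwu).$$

That is, $g_0=a(1+z+w)$ and $g_1=a(1+z)(1+w)$. Both products in the claim equal $a\beta(1+z)(1+z+w)$. ∎

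**Lemma 3** (Comparison). *The response of $\mathrm{Cmp}(U,V)$ is*

$$\frac{a(1+s)}{1+as},\qquad\text{where } s=z^2\kappa\,(g_1/g_0)^{u-v}.$$

*It is thus a strictly increasing function of $u-v$.*

*Proof.* Condition on $E=E'=1$. The atoms $O$, $H$, $G$ and $M'$ are then independent, because $O$, the atoms of (1), the atoms of (2) and the primed atoms use disjoint error terms. For the same reason $H'$, $G'$ and $J'$ are independent. As $J'$ heads no rule, it has probability $a$. By Lemma 1, $M'$ has probability

$$\mu:=1-\alpha(1-bh_v)(1-abg_u).$$

Now condition also on $O=o$. By (4), the atom $J$ has probability $a+z\mu o$, and it is independent of $H$ and $G$. Hence $M$ has probability

$$1-\alpha(1-bh_v)\big(1-bg_u(a+z\mu o)\big)=\mu+z^2(1-bh_v)\,g_u\,\mu\,o. \tag{6}$$

By Lemma 2, $(1-bh_v)g_u=\kappa g_u/g_v=\kappa(g_1/g_0)^{u-v}$. So (6) equals $\mu(1+so)$. Since $O$ has prior probability $a$, Bayes' rule gives the stated response, and $\mu$ cancels. The response increases strictly with $s$ because $a<1$. ∎

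**Lemma 4** (Guards). *Guard one or more atoms of a database by $\mathbf W=\{W_1,\dots,W_\ell\}$, using separate guards. Given the values of all original atoms, the guarded copies are mutually independent. The guarded copy of $O$ has probability*

$$a(1+z+\dots+z^{\ell-1})+z^\ell O$$

*if all atoms of $\mathbf W$ are true. Otherwise its probability depends only on the valuation of $\mathbf W$.*

*Proof.* Different guards use disjoint error terms, none of which influences an original atom. By Lemma 1, the conditional probabilities $t_k$ of the atoms $T_k$ satisfy $t_0=O$ and $t_k=a+zW_kt_{k-1}$. This gives the formula when all $W_k$ are true. If some $W_k$ is false, then $t_k=a$, so $t_\ell$ does not involve $O$. ∎

**Proof of Theorem 3.** The database has $2+25+4=31$ atoms. On the path

$$Y\to G_1\to G_2\to G\to M\leftarrow J\leftarrow O\to T_1\to T_2\to T_3\to T_4=X,$$

the atom $M$ is the only collider and the only member of $\mathbf W$. So the path is d-connecting.

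Suppose that all atoms of $\mathbf W$ are true. We have $u-v=0$ for both values of $Y$. By Lemma 3, the conditional probability of $O$ does not depend on $Y$. By Lemma 4, neither does that of $X$. For every other valuation of $\mathbf W$, Lemma 4 gives the independence directly. ∎

To verify the remark in Section 5, give the fact for $M'$ a probability $1-\alpha'\neq a$. Put $\gamma_y:=(1-bh_y)(1-abg_y)$, so that $\gamma_1<\gamma_0$ by Lemma 2. The computation (6) now gives

$$s=z^2\kappa\,\frac{1-\alpha'\gamma_y}{1-\alpha\gamma_y},$$

which depends on $y$ since $\alpha'\ne\alpha$. By Lemma 4, $X$ then depends on $Y$ when all atoms of $\mathbf W$ are true.

We turn to formulas. We carry each function together with its negation, as in von Neumann's double line trick [15]. The choice between straight and crossed wiring below is reminiscent of the gadgets of Cai, Fürer and Immerman [4].

Call the comparators $\mathrm{Cmp}(Y_i,0)$, $\mathrm{Cmp}(1,Y_i)$, $\mathrm{Cmp}(1,0)$ and $\mathrm{Cmp}(0,0)$ **basic**.

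**Lemma 5** (Probes). *For every $d\ge0$ and every formula $\varphi$ of depth $d$ there are two modules, called the probes for $\varphi$ and for $\neg\varphi$, with the following properties.*

*i) Their responses are $\theta_{\varphi(y)}$ and $\theta_{1-\varphi(y)}$, where $0<\theta_0<\theta_1<1$ depend only on $a$, $b$ and $d$.*

*ii) Each probe consists of $16^d$ disjoint basic comparators and a 16-ary tree of atoms with their outputs as leaves. Its monitors are those of the comparators.*

*iii) With a suitable naming of atoms, their graphs, monitors and outputs depend only on the leaf labels of $\varphi$. For $d\ge1$, they coincide for the two probes.*

*Proof.* For $d=0$, use $\mathrm{Cmp}(Y_i,0)$ and $\mathrm{Cmp}(1,Y_i)$ for $y_i$ and $\neg y_i$. Use $\mathrm{Cmp}(1,0)$ and $\mathrm{Cmp}(0,0)$ for $1$ and $\neg1$. In each case $u-v$ is the desired truth value, so Lemma 3 gives i).

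Assume the claim for depth $d$, with responses $\theta_0<\theta_1$. Consider a formula of depth $d+1$ with immediate subformulas $\varphi$ and $\psi$. Let $\mathbf 1$ be the formula of depth $d$ with only constant leaves and AND vertices. Take a new output atom $D$ and consider the four pairs

$$(\varphi,\psi),\qquad(\varphi,\mathbf 1),\qquad(\psi,\mathbf 1),\qquad(\mathbf 1,\mathbf 1).$$

For each pair $(\chi,\xi)$, take four fresh probes for $\chi,\neg\chi,\xi,\neg\xi$, with outputs $A,\bar A,B,\bar B$. We wire the pair in one of two ways:

$$
\begin{aligned}
\text{straight:}&\quad D\Leftarrow A,B.\qquad D\Leftarrow\bar A,\bar B.\\
\text{crossed:}&\quad D\Leftarrow A,\bar B.\qquad D\Leftarrow\bar A,B.
\end{aligned}
$$

Put

$$\lambda:=(1-b\theta_0^2)(1-b\theta_1^2),\qquad\nu:=(1-b\theta_0\theta_1)^2 .$$

Then $\nu-\lambda=b(\theta_1-\theta_0)^2>0$.

Condition on $Y=y$, on $R=1$ and on all monitors being true. The sixteen outputs are then independent. By Lemma 1, the probability that $D$ is false is $\alpha$ times one factor per pair. A straight pair contributes $\lambda$ if $\chi(y)=\xi(y)$ and $\nu$ otherwise. For a crossed pair, $\lambda$ and $\nu$ are exchanged.

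Wire the first three pairs straight and the fourth crossed. The fourth pair always contributes $\nu$. If $\varphi(y)=\psi(y)=1$, each of the first three pairs has equal entries. Otherwise exactly one of them does. So the response is

$$\theta_1':=1-\alpha\lambda^3\nu\quad\text{if }\varphi(y)\wedge\psi(y),\qquad\theta_0':=1-\alpha\lambda\nu^3\quad\text{otherwise},$$

and $0<\theta_0'<\theta_1'<1$. This is a probe for $\varphi\wedge\psi$.

Switching the wiring of all four pairs exchanges $\lambda$ with $\nu$, and hence $\theta'_0$ with $\theta'_1$. This gives a probe for $\neg(\varphi\wedge\psi)$. Whether the top vertex is AND or NAND, these are the two required probes, and i) and ii) follow.

In both probes, the graph consists of the same sixteen smaller graphs and an edge from each of their outputs to $D$. Thus iii) follows from the induction hypothesis. ∎

**Proof of Theorem 4.** Take input atoms $R,Y_1,\dots,Y_n$ and disjoint probes for $\varphi_1,\dots,\varphi_m$. Together they contain $N:=m16^d$ comparators. Add comparators with unused outputs until, for every $i$, there are exactly $N$ copies of $\mathrm{Cmp}(Y_i,0)$ and $N$ copies of $\mathrm{Cmp}(1,Y_i)$.

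Let $\mathbf W$ consist of $R$ and all monitors, so that $\ell:=|\mathbf W|=O(nN)$. Guard the output of each of the $m$ probes by $\mathbf W$, and let $X_1,\dots,X_m$ be the guarded copies. The database has $O(mnN)$ atoms and can be written down in time polynomial in that number. Part iii) follows from Lemma 5 iii).

Fix a valuation of $\mathbf W$. The comparators are independent given the input atoms, and each reads at most one $Y_i$. The probability of the fixed valuation given $Y=y$ therefore has the form

$$\mathrm{const}\cdot\prod_{i=1}^n\omega_i(y_i)$$

with positive functions $\omega_i$. The $Y_i$ are independent a priori, so they remain independent given this valuation. If the valuation is not all true, Lemma 4 now yields ii).

If it is all true, the added comparators ensure that we can take all $\omega_i$ equal. So the $Y_i$ have a common conditional probability $r\in(0,1)$. Given also $Y=y$, the outputs of the probes are independent, with probabilities $\theta_{\varphi_j(y)}$. Lemma 4 yields i) with

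$$q_k:=a(1+z+\dots+z^{\ell-1})+z^\ell\theta_k\qquad(k=0,1).$$

These numbers lie in $(0,1)$ because the distribution has full support. ∎

**Proof of Theorem 5.** Write $\mathcal Q:=\mathcal Q_{m,n}$. We apply Theorem 4 with the following atoms in the role of the $Y_i$:

- the atoms $Z_0,Z_1,\dots,Z_n$ and $Z_1',\dots,Z_n'$;
- two atoms $A_l,B_l$ for each $l\in[m]$;
- a selector $S_\tau$ for each $\tau\in\mathcal Q$.

*The functions.* Call a triple $\tau$ *active* if $\tau\notin\mathcal I$ and $S_\tau$ is the only true selector. We define $\sigma_1,\dots,\sigma_m\in\{-1,0,1\}$. If $\tau=(i,j,K)$ is active, put

$$\sigma_i:=(1-Z_0)\prod_{k\in[n]\setminus K}(1-Z_k)\prod_{k\in K}(Z_k-Z_k'),\qquad\sigma_j:=Z_0\prod_{k\in[n]\setminus K}Z_k .$$

All other $\sigma_l$ are zero, and all are zero if no triple is active. The differences $Z_k-Z_k'$ are von Neumann's device for obtaining a symmetric variable from coins of unknown bias [14]. Define

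$$
\varphi_l:=\begin{cases}A_l\wedge B_l&\text{if }\sigma_l=-1,\\ A_l&\text{if }\sigma_l=0,\\ A_l\vee B_l&\text{if }\sigma_l=1.\end{cases}
$$

*One graph.* Regard the bits $[\tau\notin\mathcal I]$ as additional variables. For a fixed active triple, each of the conditions $\sigma_l=1$ and $\sigma_l=-1$ is a disjunction of at most $2^n$ conjunctions of at most $2n+1$ literals. Hence $\varphi_l$ has a Boolean expression of constant depth and fan-in $O(|\mathcal Q|)$. Replacing its gates by balanced binary trees and padding gives formulas of a common depth $O(\log|\mathcal Q|)$ that do not depend on $\mathcal I$.

Now replace each leaf $[\tau\notin\mathcal I]$ by $\mathrm{AND}(1,1)$ or $\mathrm{NAND}(1,1)$, according to its value. Replace every other leaf $x$ by $\mathrm{AND}(x,1)$. The resulting formulas depend on $\mathcal I$ only through the labels of inner vertices. By Theorem 4, their databases share one ground graph $\Gamma$, of in-degree at most 16 and size polynomial in $|\mathcal Q|$. Let $\mathbf B$ consist of $\mathbf W$ and all selectors.

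*The independencies.* Let $K'\subseteq[n]$, and fix a valuation of $\{Z_k:k\in K'\}\cup\mathbf B$. All expectations below are conditioned on it. If some atom of $\mathbf W$ is false, the $X_l$ are independent by Theorem 4 ii). So assume that all atoms of $\mathbf W$ are true. The unobserved input atoms are then independent, each with probability $r$.

The three cases in the definition of $\varphi_l$ have probabilities $r^2$, $r$ and $2r-r^2$, that is, $r+r(1-r)\sigma_l$. Given all input atoms except the $A_l$ and $B_l$, the $X_l$ are therefore independent, with means

$$q_0+(q_1-q_0)\big(r+r(1-r)\sigma_l\big).$$

It follows that, for $l\neq l'$,

$$\operatorname{Cov}(X_l,X_{l'})=\big((q_1-q_0)\,r(1-r)\big)^2\operatorname{Cov}(\sigma_l,\sigma_{l'}).$$

The fixed valuation determines which triple, if any, is active. The covariance vanishes unless some $(i,j,K)$ is active and $\{l,l'\}=\{i,j\}$. In that case $\sigma_i\sigma_j=0$ because of the factors $1-Z_0$ and $Z_0$. Hence

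$$\operatorname{Cov}(\sigma_i,\sigma_j)=-\mathbb E[\sigma_i]\,\mathbb E[\sigma_j].$$

We distinguish three cases.

1. There is $k\in K\setminus K'$. Then $Z_k-Z_k'$ has mean zero and is independent of the other factors of $\sigma_i$. So $\mathbb E[\sigma_i]=0$.
2. There is $k\in K'\setminus K$. If the observed value of $Z_k$ is $1$, then $\sigma_i=0$. If it is $0$, then $\sigma_j=0$.
3. We have $K'=K$. Then both
$$\mathbb E[\sigma_i]=(1-r)^{n-|K|+1}\prod_{k\in K}(Z_k-r)\qquad\text{and}\qquad\mathbb E[\sigma_j]=r^{\,n-|K|+1}$$
are non-zero.

Two Boolean variables are independent exactly if their covariance vanishes, and every valuation has positive probability. Thus $X_i\perp X_j\mid\{Z_k:k\in K'\}\cup\mathbf B$ fails exactly if some valuation of the selectors makes $(i,j,K')$ active. This happens exactly if $(i,j,K')\notin\mathcal I$. ∎

**Proof of Corollary 1.** Unsatisfiability of a formula $\chi(y_2,\dots,y_n)$ in conjunctive normal form is coNP-complete [5]. Write $y_1\wedge\chi$ as a formula of logarithmic depth, and apply Theorem 4 with $m=1$. This takes polynomial time.

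Given that all atoms of $\mathbf W$ are true,

$$\operatorname{Cov}(X_1,Y_1)=(q_1-q_0)\,r(1-r)\,\rho,$$

where $\rho$ is the probability that independent coins of bias $r$ satisfy $\chi$. Given any other valuation of $\mathbf W$, the covariance is zero. Hence, for each choice of $a,b\in(0,1)$, we have $X_1\perp Y_1\mid\mathbf W$ if and only if $\chi$ is unsatisfiable. ∎

**Proof of Proposition 1.** i) One direction is Theorem 1. For the other, let $A$ and $B$ be d-connected given the empty set. They then have a common ancestor $U$, possibly $A$ or $B$ itself. Let $\varepsilon$ be the error term of a ground clause without causes for $U$. By positivity, every atom is an increasing function of the error terms.

Choose a directed path from $U$ to $A$, and choose a ground clause inducing each of its edges. Make the error terms of these clauses true, as well as those of all clauses without causes whose heads lie off the path. Make all remaining error terms other than $\varepsilon$ false. Every atom off the path is then true. By acyclicity, a cause of a chosen clause lies off the path or earlier on it. By induction along the path, every atom on it equals $\varepsilon$.

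This valuation of the other error terms has positive probability. Together with monotonicity, it gives

$$\Delta_A:=\mathbb E[A\mid\varepsilon=1]-\mathbb E[A\mid\varepsilon=0]>0,$$

and likewise $\Delta_B>0$. Harris' inequality [7] states that increasing functions of independent Boolean variables have non-negative covariance. Applying it conditionally on $\varepsilon$, we obtain

$$\operatorname{Cov}(A,B)=\mathbb E[\operatorname{Cov}(A,B\mid\varepsilon)]+\operatorname{Var}(\varepsilon)\,\Delta_A\Delta_B>0 .$$

ii) Fix a leaky grounding, an edge $A\to B$ and a set $\mathbf Z$ of other atoms. Let $p_{xy}$ be the probability that $A=x$, $B=y$ and all atoms of $\mathbf Z$ are true. Then $p_{11}p_{00}-p_{10}p_{01}$ is a polynomial in the parameters. It suffices to show that it is not the zero polynomial. Indeed, its zero set then has measure zero, and up to isomorphism there are only countably many choices of grounding, edge and $\mathbf Z$.

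Give every clause without causes the probability $1/2$, and every other clause the probability $t$. At $t=0$, the atoms $V$ are independent, with probabilities $a_V\in(0,1)$. Write $\pi^0$ for this distribution.

Let $k_V$ count the ground clauses for $V$ that have at least one cause and whose causes are all true. It is a multilinear polynomial with non-negative coefficients in the parents of $V$. From $\pi(V=0\mid\text{parents})=(1-a_V)(1-t)^{k_V}$ we get

$$\pi(V\mid\text{parents})=\pi^0(V)\big(1+t\,k_V\eta_V+O(t^2)\big),\qquad\eta_V:=\frac{V-a_V}{a_V}.$$

We multiply over all $V$ and sum out the atoms outside $\mathbf Z\cup\{A,B\}$. Their first-order terms vanish, because under $\pi^0$ the variable $\eta_V$ is centred and independent of all other atoms. This leaves

$$p_{xy}=p^0_{xy}\Big(1+t\sum_{V\in\mathbf Z\cup\{A,B\}}\bar k_V(x,y)\,\eta_V+O(t^2)\Big),$$

where $\bar k_V$ arises from $k_V$ by substituting $x$ for $A$, $y$ for $B$, the value $1$ for the atoms of $\mathbf Z$, and $a_{V'}$ for every other atom $V'$.

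Since $p^0_{11}p^0_{00}=p^0_{10}p^0_{01}$, it follows that

$$\log\frac{p_{11}p_{00}}{p_{10}p_{01}}=\delta t+O(t^2),$$

where $\delta$ is the coefficient of $xy$ in the sum above. Each $V\in\mathbf Z$ contributes a non-negative amount to $\delta$. The atom $A$ contributes nothing, since $B$ is not a parent of $A$. The atom $B$ contributes $1/a_B$ times the coefficient of $x$ in $\bar k_B$, which is positive since $A$ is a parent of $B$. Thus $\delta>0$, and the polynomial is non-zero for small $t>0$. ∎
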